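# An elementary analysis of the cost of hybrid slice sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid slice sampling locates a super-level set of the target density by growing a window of initial width $w$, and then draws from that set by shrinking the window. For targets with contiguous slices, Campbell (2026) characterized the expected number of density evaluations per iteration of stepping out, cached doubling, and lazy cached doubling. This work gives short, self-contained proofs of all three theorems. The shrinkage proposals are viewed as records in an i.i.d. stream, and the windows as cells of nested random grids, so that each cost follows from linearity of expectation. No differential equation, approximate recursion, or simulation is needed. For lazy cached doubling the argument also sharpens the known bounds and identifies the optimal window, which had previously been estimated by simulation.

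## 1. Introduction

Slice sampling (Neal, 2003) is a Markov chain Monte Carlo method whose moves adjust to the local scale of a target density $\pi$. From the state $x$ it draws a level $u\sim\mathrm{Unif}[0,\pi(x)]$, and then moves along a line to a uniform point of the slice on which $\pi\ge u$. Hybrid implementations find the slice by enlarging a window of width $w$, either in equal steps or by doubling. When the slice is an interval of length $\lambda$, the choice of $w$ has no effect on the law of the chain, but it determines how often $\pi$ is evaluated.

The main results of Campbell (2026), Theorems 3.6, 3.8 and 3.9 of that paper, describe this cost as a function of $\lambda/w$ for three samplers. All three proofs obtain the cost of shrinkage from a partial differential equation for a generating function, whose uniqueness is shown by an energy argument. The proof for lazy doubling further derives and solves two approximate recursions in $w$, and uses numerical evaluations of the cost to locate its minimum.

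This paper proves the three theorems in full (Theorems 3.4, 3.6 and 3.7 below) by direct counting. Three observations are responsible for the simplification.

1. Shrinkage evaluates a point of an i.i.d. uniform stream exactly when that point is the first to land in the interval spanned by itself and the slice. The expected cost is therefore a single elementary integral.
2. Every window is a cell of a random grid that is independent of the current state. The law of the final window can be read off from the distance between the slice and the next grid point.
3. Lazy doubling is simple at both extremes. If $w\ge\lambda$, it makes two or three evaluations to find the slice. If $w<\lambda$, then at all but a bounded expected number of scales its windows lie inside the slice, where the cost depends only on coin flips.

The third observation gives more than the original theorem. The lazy cost has a closed form for $w\ge\lambda$, its unique global minimizer lies in that range, and its asymptotic formulae hold with bounded error. The tuning procedures that Campbell builds on these theorems are not revisited here. The appendix contains all of the proofs.

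**Related Work.** Stepping out, doubling, shrinkage and the acceptance check are due to Neal (2003), and the cached and lazy variants to Campbell (2026). Yallup, Kroupa and Handley (2026) had earlier found the cost of stepping out and its optimal window $w\approx1.36\lambda$. Like Campbell, they treat the expected number of shrinkage proposals as an unknown function of the two overshoots of the window. The counting argument used here instead is a continuous version of the ancestor criterion for random binary search trees (Devroye, 1988; Seidel and Aragon, 1996). Randomly shifted dyadic grids are a standard tool in geometric algorithms (e.g., Arora, 1998), and are implicit in Neal's proof that doubling is valid. Several ingredients are adapted from Campbell's proofs: the uniform position of the state within each doubled window, the tail sum for the cached acceptance cost, the probability $1/2$ that a lazy halving inside the slice needs an evaluation, and the coupling behind the Lipschitz bound. No result from these works is assumed.

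## 2. Hybrid slice sampling with caching and lazy evaluation

This section specifies the samplers precisely enough to count their evaluations. It restates Algorithms 4–7, 9 and 10 of Campbell (2026). Let $S$ be the slice on the line of motion. Each sampler starts from
$$I_0=[x-Vw,\;x+(1-V)w],\qquad V\sim\mathrm{Unif}[0,1],$$
and produces an approximate slice $\hat S=[\hat\ell,\hat r]$.

*Stepping out* moves each end of $I_0$ outward in steps of $w$ until it is outside $S$, and evaluates $\pi$ at every position visited.

*Doubling* forms $I_{k+1}$ by attaching a copy of $I_k$ on the side chosen by a fair coin $Z_k$. Say that an interval *passes* if at least one of its ends is in $S$. Doubling tests $I_0,I_1,\dots$ in turn and returns the first interval $I_N$ that fails.

*Shrinkage* proposes a uniform point $y$ of the current interval, initially $\hat S$, and evaluates $\pi(y)$. If $y\in S$ and $y$ is accepted, it becomes the next state $x'$. Otherwise $y$ replaces the end of the interval on its side of $x$, and the step is repeated. After stepping out, every $y\in S$ is accepted. After doubling, the *acceptance check* sets $J_N=I_N$, lets $J_k$ be the half of $J_{k+1}$ containing $y$, and accepts if $J_{N-1},\dots,J_0$, tested in that order, all pass.

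In both doubling and the acceptance check, consecutive intervals share one end, which keeps its density value if that is known. The new end is unknown, with one exception. In moving from $I_k$ to $I_{k+1}$, doubling discards the midpoint of $I_{k+1}$ and caches its value if known. In moving from $J_{k+1}$ to $J_k$, the acceptance check restores that value if $x\in J_{k+1}$, that is, if $J_{k+1}=I_{k+1}$.

The two doubling schemes differ only in how they test an interval.

- *Cached doubling* evaluates every unknown end.
- *Lazy cached doubling* evaluates unknown ends one at a time, and only while the outcome is undetermined. If both ends are unknown, it starts with the end shared with the parent interval, which is $I_{k+1}$ for $I_k$ and $J_{k+1}$ for $J_k$.

The lazy scheme has two readings. As printed, Campbell's Algorithm 10 consults the cache after halving, and so restores a value only if $x\in J_k$. The costs reported in that paper agree instead with the rule $x\in J_{k+1}$ of its Algorithm 7. Both readings are covered below: set $\theta=0$ for the rule $x\in J_{k+1}$, and $\theta=1$ for the rule $x\in J_k$.

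## 3. Analysis

Let $C=C_{\rm slice}+C_{\rm shrink}+C_{\rm accept}$ count the evaluations of $\pi$ in one iteration at stationarity. The value $\pi(x)$ is inherited from the previous iteration and is not counted. Only the following property of the target is used.

**Assumption 3.1.** Almost surely $S=[\ell,r]$ with $0<\lambda=r-\ell<\infty$. Conditioned on $S$ and $w$, the state $x$ is uniform on $S$.

This holds in Campbell's setting of a univariate target with interval slices, $x\sim\pi$ and $w=w(u)$, because $(x,u)$ is then uniform under the graph of $\pi$. After conditioning on the line of motion, it also holds for hit-and-run and Gibbs updates with contiguous slices.

Write $s=\lambda/w$, and define
$$n=n(s)=0\vee\lceil\log_2 s\rceil,\qquad c=c(s)=s2^{-n}\in(0,1].$$
Thus $c=s$ when $s\le1$, and $c>1/2$ when $s>1$. Let $\log^+=0\vee\log$, and let $O(1)$ denote a quantity bounded by an absolute constant. The lemmas, the proposition and the proofs are all conditional on $(S,w)$, with lengths measured in units of $w$, so that $w=1$ and $\lambda=s$. Null events, such as a grid point falling on an end of $S$, are ignored.

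Continue the coins $Z_k$ indefinitely, and let $G_k$ be the grid of spacing $2^k$ that has $I_k$ as a cell. Then $G_0\supset G_1\supset\cdots$, and $J_k$ is the cell of $G_k$ containing the proposal.

**Lemma 3.2.**

(a) *The sequence $(G_k)$ is independent of $x$, and its law is invariant under reflections. The distance $D_k$ from a fixed point to the next point of $G_k$ on its right satisfies*
$$D_k\sim\mathrm{Unif}(0,2^k),\qquad D_{k+1}=D_k+2^kB_k,$$
*where $B_k$ is a fair bit independent of $D_k$. In particular, a fixed interval of length $t$ meets $G_k$ with probability $1\wedge t2^{-k}$.*

(b) *The number of doublings is $N=\min\{k:G_k\cap S=\emptyset\}$. It satisfies $N\ge n$ and $\mathbb EN=n+2c$.*

(c) *For every scheme $\hat S\supset S$, and every proposal in $S$ is accepted.*

### 3.1. Shrinkage

A point $y$ is evaluated only if no earlier proposal has cut it off or landed in the slice. The points that can do so fill an interval of length $\lambda+\operatorname{dist}(y,S)$, and the reciprocal of this length is the intensity of evaluations at $y$.

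**Proposition 3.3.** *Conditioned on $x$ and the grids, $x'$ is uniform on $S$, and shrinkage has expected cost*
$$\int_{\hat\ell}^{\hat r}\frac{dy}{\lambda+\operatorname{dist}(y,S)}=1+\log\frac{\hat r-\ell}{\lambda}+\log\frac{r-\hat\ell}{\lambda}.$$

It follows that $x$, $x'$ and $(G_k)$ are independent. Reflecting the grids about the midpoint of $S$ shows that the two logarithms have the same law, so
$$\mathbb EC_{\rm shrink}=1+2\,\mathbb E\log\frac{\hat r-\ell}{\lambda}.\tag{1}$$

### 3.2. Stepping Out

Stepping out evaluates the points of $G_0$ in $S$ and one further point on each side. Together with (1), this gives the first theorem. Define
$$f_{\rm step}(s)=1+s+2(1+s)\log(1+1/s).$$

**Theorem 3.4.** *For stepping out, $\mathbb EC=\mathbb Ef_{\rm step}(\lambda/w)$. This is finite exactly when $\mathbb E[\lambda/w]<\infty$ and $\mathbb E[-\log(\lambda/w)]<\infty$. It is minimized by $w=\alpha\lambda$, where*
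$$\alpha=-1-W_{-1}(-e^{-3/2})\approx1.358$$
*and $W_{-1}$ is the lower real branch of the Lambert function. The minimum cost is $2(1+\alpha)\approx4.715$.*

### 3.3. Doubling

Both doubling schemes return the same interval, so they share a shrinkage cost. For $c\in(0,1]$ define
$$g(c)=-1+2c\log2-2(1+c)\log c+\sum_{j\ge0}(1+c2^{-j})\log(1+c2^{-j}),$$
and put $F_\kappa(c)=2+\kappa c+g(c)$.

**Lemma 3.5.** *After doubling, $\mathbb EC_{\rm shrink}=g(c)$. The function $g$ is strictly convex and satisfies*
$$g(c)=-2\log c+O(1),\qquad g(1/2)=g(1),\qquad -2/c\le g'(c)\le1/2.$$
*For each $\kappa\in[1,7/3]$, the function $F_\kappa$ has a unique minimizer $s_\kappa$ on $(0,1]$. It solves $g'(s_\kappa)=-\kappa$ and lies in $(1/4,1/2)$.*

The cached acceptance check pays once for each grid $G_k$, $k\ge1$, that separates $x$ from $x'$. Summing over the grids leads to
$$f_{\rm cache}(s)=n+F_{7/3}(c)+(0\vee R),\qquad R=\frac c3+n-1-\frac{1-2^{1-n}}{c}+\frac{1-4^{1-n}}{9c^2},$$
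which is the function $f(n,c)$ in Eq. (4) of Campbell (2026).

**Theorem 3.6.** *For cached doubling, $\mathbb EC=\mathbb Ef_{\rm cache}(\lambda/w)$. This is finite exactly when $\mathbb E|\log(\lambda/w)|<\infty$. It is minimized by $w=\lambda/s_{7/3}\approx3.211\lambda$, with cost $F_{7/3}(s_{7/3})\approx5.901$.*

The last theorem concerns the lazy scheme, under either reading.

**Theorem 3.7.** *For lazy cached doubling with $\theta\in\{0,1\}$, there is a function $f_{\rm lazy}$ such that $\mathbb EC=\mathbb Ef_{\rm lazy}(\lambda/w)$. It has the following properties.*

(a) *For $s\le1$, $f_{\rm lazy}(s)=F_{1+\theta/3}(s)$. The unique minimizer of $f_{\rm lazy}$ on $(0,\infty)$ is $s_{1+\theta/3}\in(1/4,1/2)$.*

(b) *For all $s>0$,*
$$f_{\rm lazy}(s)=2\log^+(1/s)+\tfrac56\log_2^+s+O(1).$$
*In particular, $\mathbb EC$ is finite exactly when $\mathbb E|\log(\lambda/w)|<\infty$.*

(c) *For $0<s<t\le s+1$,*
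$$|f_{\rm lazy}(t)-f_{\rm lazy}(s)|\le\big(11+3n(s)+2/s\big)(t-s).$$

This contains Theorem 3.9 of Campbell (2026). Part (a) improves the range $[2^{-4},2^6]$ given there for the minimizer. Part (b) implies the limits $f_{\rm lazy}(s)\sim-2\log s$ as $s\to0$ and $f_{\rm lazy}(s)\sim\frac56\log_2s$ as $s\to\infty$. The Lipschitz constant given there is
$$4\Big(5+\max_{y\in\{s,t\}}\big\{n(y)+2^{1-n(y)}(2+1/c(y))\big\}\Big)\ \ge\ 20+4n(s)+8/s,$$
which exceeds the constant in part (c).

### 3.4. Summary and comparison

Every optimal window is the root of an explicit monotone function. The decimals below come from solving those scalar equations, and no proof depends on them.

| Scheme | Cost for $s\le1$ | Cost as $s\to\infty$ | Optimal $w/\lambda$ | Optimal cost |
|---|---|---|---|---|
| Stepping out | $f_{\rm step}(s)$ | $s+O(1)$ | 1.358 | 4.715 |
| Cached doubling | $F_{7/3}(s)$ | $2\log_2s+O(1)$ | 3.211 | 5.901 |
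| Lazy, $\theta=0$ | $F_1(s)$ | $\frac56\log_2s+O(1)$ | 2.259 | 5.410 |
| Lazy, $\theta=1$ | $F_{4/3}(s)$ | $\frac56\log_2s+O(1)$ | 2.509 | 5.550 |

For the lazy scheme, Campbell reports a minimum cost of $5.410$ and a cost of $5.92$ at $w=\lambda$. Both values agree with $F_1$. The simulated optimum $w\approx2.277\lambda$ in that paper differs slightly from $2.259\lambda$, but the minimum is flat and the two costs differ by less than $10^{-4}$.

## 4. Conclusion

The cost theorems for hybrid slice sampling follow from counting records in a uniform stream and points of nested random grids. The same count gives the optimal window for lazy cached doubling. A closed form for the lazy cost when $w<\lambda$ is not obtained here. It is not needed for the optimum, but it could help in tuning when $\lambda$ is random given $u$.

## Appendix: Proofs

**Proof of Lemma 3.2.** (a) Whatever the value of $x$, the grid $G_0$ is a uniformly shifted copy of $\mathbb Z$, and $G_{k+1}$ is one of the two sets of alternate points of $G_k$, chosen by a fresh fair coin. This description does not involve $x$ and is unchanged by reflection. The next point of $G_k$ either survives in $G_{k+1}$ or is replaced by its successor, each with probability $1/2$. This gives the recursion for $D_k$, and uniformity follows by induction.

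(b), (c) Since $S$ is an interval, a cell of $G_k$ that meets $S$ has an end in $S$ if and only if $G_k$ meets $S$. Applied to $I_k$, this identifies $N$ and shows that $I_N\supset S$. Applied to $J_k$ with $k<N$, it shows that every proposal in $S$ is accepted. The claims for stepping out are immediate. Finally, $\mathbb P(N>k)=1\wedge s2^{-k}$, which equals $1$ for $k<n$ and sums to $2c$ over $k\ge n$. ∎

**Proof of Proposition 3.3.** Let $U_1,U_2,\dots$ be i.i.d. uniform on $\hat S$. Run shrinkage by reading this stream and skipping, at no cost, each point outside the current interval. The next point not skipped is uniform on the current interval, so this is the same algorithm. It stops at the first $U_i$ in $S$, which is uniform on $S$.

Until then, the current interval extends on each side of $S$ to the nearest point read so far, or to the end of $\hat S$ if there is none. Let $H(y)$ be the smallest interval containing $S$ and $y$. Then $U_i$ is evaluated if and only if none of $U_1,\dots,U_{i-1}$ lies in $H(U_i)$. The expected number of evaluations is therefore
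$$\sum_{i\ge1}\int_{\hat S}\Big(1-\frac{|H(y)|}{|\hat S|}\Big)^{i-1}\frac{dy}{|\hat S|}=\int_{\hat S}\frac{dy}{|H(y)|},$$
and $|H(y)|=\lambda+\operatorname{dist}(y,S)$. ∎

**Proof of Theorem 3.4.** The grid $G_0$ has on average $s$ points in $S$, so $\mathbb EC_{\rm slice}=2+s$. By Lemma 3.2(a), $\hat r-r$ is uniform on $(0,1)$. Hence (1) gives
$$\mathbb EC=3+s+2\int_0^1\log(1+v/s)\,dv=f_{\rm step}(s).$$
The finiteness criterion follows from $f_{\rm step}(s)=s+2\log^+(1/s)+O(1)$.

With $\alpha=1/s$, we have $f'_{\rm step}(s)=1+2\log(1+\alpha)-2\alpha$. This decreases strictly from $1$ to $-\infty$ as $\alpha$ increases, so its unique zero gives the global minimum. The zero satisfies $(1+\alpha)e^{-(1+\alpha)}=e^{-3/2}$ with $1+\alpha>1$, which is the stated formula. Substituting $2\log(1+\alpha)=2\alpha-1$ gives the cost $2(1+\alpha)$. ∎

**Proof of Lemma 3.5.** Measure $D_k$ from $\ell$, so that $N=\min\{k:D_k>s\}$ and $\hat r-\ell=D_N$. The event $N=n$ is $\{D_n>s\}$, and it contributes density $2^{-n}$ on $(s,2^n)$ to the law of $D_N$. For $k\ge n$, the event $N=k+1$ is $\{D_k<s,\ B_k=1\}$, and it contributes density $2^{-k-1}$ on $(2^k,2^k+s)$. With $c_j=c2^{-j}$,
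$$\begin{aligned}\mathbb E\log\frac{D_N}{s}&=c\int_1^{1/c}\log y\,dy+\sum_{j\ge0}\frac{c_j}{2}\int_{1/c_j}^{1+1/c_j}\log y\,dy\\&=c-1-\log c+\frac12\sum_{j\ge0}\big[(1+c_j)\log(1+c_j)-c_j\log c_j-c_j\big].\end{aligned}$$
Since $\sum_jc_j=2c$ and $\sum_jc_j\log c_j=2c\log(c/2)$, Eq. (1) gives $\mathbb EC_{\rm shrink}=g(c)$.

The definition of $g$ shows that $g(c)+2\log c$ is bounded and that $g(1)-g(1/2)=\log2-3\log2+2\log2=0$. Termwise differentiation gives
$$g'(c)=2\log\frac2c-\frac2c+\sum_{j\ge0}2^{-j}\log(1+c_j),\qquad g''(c)=\frac{2(1-c)}{c^2}+\sum_{j\ge0}\frac{4^{-j}}{1+c_j}>0.$$
Dropping positive terms, or using $\log(1+z)\le z$, yields
$$g'(c)\ge-2/c,\qquad g'(c)\le g'(1)\le3\log2-\tfrac53<\tfrac12,$$
$$g'(\tfrac14)\le6\log2-\tfrac{23}{3}<-\tfrac73,\qquad g'(\tfrac12)\ge4\log2-4+\log\tfrac32>-1.$$
The last two bounds locate $s_\kappa$. ∎

**Proof of Theorem 3.6.** Doubling costs $2+N$, which has mean $2+n+2c$. The acceptance check evaluates the midpoint of $J_k$, for $1\le k\le N$, exactly when $x\notin J_k$. This is the event that $G_k$ has a point between $x$ and $x'$, which is impossible for $k\ge N$. For independent $X,Y\sim\mathrm{Unif}[0,1]$ we have $\mathbb P(|X-Y|>v)=(1-v)^2$ on $[0,1]$. Lemma 3.2(a) therefore gives
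$$\mathbb EC_{\rm accept}=\sum_{k\ge1}\psi(s2^{-k}),\qquad\psi(t)=\mathbb E\big[1\wedge t|X-Y|\big]=\begin{cases}t/3,&t\le1,\\[2pt]1-\dfrac1t+\dfrac1{3t^2},&t>1.\end{cases}$$

If $n=0$, the sum is $c/3$, and $R=(c-1)^3/(3c^2)\le0$. If $n\ge1$, the terms with $k\ge n$ add up to $2c/3$, and the remaining nonnegative terms add up to $\sum_{j=1}^{n-1}\psi(c2^j)=R-c/3$. In both cases $\mathbb EC_{\rm accept}=c/3+(0\vee R)$. Adding the shrinkage cost $g(c)$ gives $f_{\rm cache}(s)$.

The formula shows that $f_{\rm cache}(s)=2\log^+(1/s)+2\log_2^+s+O(1)$, which gives the finiteness criterion. It also shows that $f_{\rm cache}(s)\ge n+F_{7/3}(c)$, with equality when $n=0$. So $s_{7/3}$ is the global minimizer. ∎

**Proof of Theorem 3.7.** Let $T=C_{\rm slice}+C_{\rm accept}$. The algorithm commutes with shifts and scalings, so the law of $T$ depends only on $s$. Set $f_{\rm lazy}(s)=\mathbb ET+g(c)$.

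*(a)* Let $s\le1$. With probability $1-s$ the grid $G_0$ misses $S$, and then $N=0$ and $T=2$. Otherwise $G_0\cap S$ is a single point $p$. This point is an end of $I_k$ and of $J_k$ for every $k<N$, and it is the midpoint of $I_N$.

In that case doubling evaluates $p$, the two ends of $I_N$, and nothing else. Indeed, the test of $I_0$ starts with $p$ or, if $N=1$, with an end of $I_N$, and once $p$ is known every test before that of $I_N$ is free. The acceptance check restores $p$ at its first halving and is then free, unless $\theta=1$ and $x\notin J_{N-1}$, in which case it evaluates $p$ alone. The latter requires exactly that $G_0$ have a point between $x$ and $x'$, an event of probability $\mathbb E|x-x'|=s/3$. Hence $\mathbb ET=2+s+\theta s/3$, as claimed.

Now let $s>1$. Then $I_0$ passes and $I_N$ fails, so one point inside $S$ and two points outside are evaluated, and $T\ge3$. Since $c>1/2$, Lemma 3.5 gives
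$$f_{\rm lazy}(s)\ge3+g(c)\ge3+g(1)-\tfrac14>\tfrac83+g(\tfrac12)\ge f_{\rm lazy}(\tfrac12).$$
The global minimizer is therefore that of $F_{1+\theta/3}$.

*(b)* The case $s\le1$ follows from (a). For $s>1$ the term $g(c)$ is bounded, so it suffices to prove $\mathbb ET=5n/6+O(1)$. For every $k\ge0$, let $J_k$ be the cell of $G_k$ containing $x'$. Call a level $k<n$ *regular* if
$$I_k\subset S,\qquad J_{k+2}\subset S,\qquad x\notin J_{k+2}.$$
The offsets of the ends of $I_k$ from $x$ are independent of the uniform point $x$, so $\mathbb P(I_k\not\subset S)\le2^k/s$. Likewise $\mathbb P(J_{k+2}\not\subset S)\le2^{k+2}/s$. Since $x$ is independent of $J_{k+2}$, also $\mathbb P(x\in J_{k+2})\le2^{k+2}/s$. The expected number of irregular levels is thus at most $9\cdot2^n/s<18$. The expected number of levels from $n$ to $N$ is $1+2c\le3$. At any level, the tests of $I_k$ and $J_k$ together cost at most $4$.

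Consider the test of $I_k$ at a regular level. All points evaluated up to then lie in $S$, so each test has left exactly one end known. If the test of $I_j$ made an evaluation, the known end is shared with $I_{j+1}$, and the next test is free. If it made none, the known end was inherited from $I_{j-1}$. That end is discarded exactly when $Z_j\ne Z_{j-1}$, and then the next test costs one. The test of $I_k$ therefore costs $A_k$, where
$$A_0=1,\qquad A_1=0,\qquad A_{j+1}=(1-A_j)\mathbf 1\{Z_j\ne Z_{j-1}\}\quad(j\ge1).$$
Use this recursion to define $A_k$ at all levels. Since $Z_j$ is independent of $(A_j,Z_{j-1})$, we have $\mathbb EA_{j+1}=(1-\mathbb EA_j)/2$, and so $\mathbb EA_k=\frac13+\frac23(-\frac12)^k$.

Next consider the test of $J_k$ at a regular level. The ends of $J_{k+2}$ lie in $S$, so $k+2<N$, and both $J_{k+1}$ and $J_k$ are tested. Because $x\notin J_{k+2}$, neither receives a value from the cache, whatever $\theta$ is. The test of $J_{k+1}$ thus leaves its end shared with $J_{k+2}$ known and its other end unknown. So the test of $J_k$ costs
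$$A'_k=\mathbf 1\{J_k\text{ and }J_{k+2}\text{ have no common end}\}.$$
Since $x'$ is independent of the grids, the cells $J_k$ grow to the left or right by fair coins, and $\mathbb EA'_k=1/2$.

Combining these facts,
$$\mathbb ET=\sum_{k<n}\mathbb E[A_k+A'_k]+O(1)=\frac n3+\frac n2+O(1).$$

*(c)* Couple the runs for $s$ and $t$ as follows. Both use $x=0$ and the same $V$ and $(Z_k)$. For independent $X,Y\sim\mathrm{Unif}[0,1]$, the slices are $s[-Y,1-Y]$ and $t[-Y,1-Y]$, and the next states are $s(X-Y)$ and $t(X-Y)$.

Given the coins, $T$ depends only on which points of $G_0$ lie in the slice and on which cell of $G_0$ contains the next state. The costs $T_s$ and $T_t$ therefore agree outside the event $E$ that $G_0$ has a point in the difference of the two slices or between the two next states. This event is independent of the coins, and
$$\mathbb P(E)\le(t-s)\big(1+\mathbb E|X-Y|\big)=\tfrac43(t-s).$$

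In either run $2\le T\le2N+2$, since doubling meets $N+2$ distinct ends, the acceptance check meets $N$ midpoints, and neither phase evaluates a point twice. Let $M$ be the least index such that $Z_{n(t)},\dots,Z_{M-1}$ include both directions. Then $I_M\supset[-t,t]$, so $N\le M$ in both runs, and $\mathbb EM=n(t)+3$. Since $t\le s+1$ implies $n(t)\le n(s)+1$,
$$|\mathbb ET_t-\mathbb ET_s|\le2\,\mathbb EM\;\mathbb P(E)\le\tfrac83\big(n(s)+4\big)(t-s)\le\big(11+3n(s)\big)(t-s).$$

Finally, $y\mapsto g(c(y))$ is continuous because $g(1/2)=g(1)$. Away from powers of two its derivative is $c(y)g'(c(y))/y$, which is at most $2/y$ in absolute value by Lemma 3.5. The shrinkage cost therefore changes by at most $2(t-s)/s$. ∎
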